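\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{asm}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\allowdisplaybreaks

\title{The Exact Price of Learning the Prior in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Exponentially weighted aggregation (EWA) needs a prior, and meta-learning tries to learn this prior from past tasks. We determine what this costs. Consider $T$ tasks, $M$ candidate predictors, and the best prior with $m$ atoms, and let $m$ and $M$ grow polynomially in each other with $m\log(M/m)/T\to\alpha$. With unlimited computation, the optimal regret per task tends to $\alpha$. We show that in polynomial time it is the positive solution $r$ of $r-1+e^{-r}=\alpha$. The upper bound is unconditional. It is attained by a meta-strategy that does not know $m$, takes nearly linear time in $M$, and satisfies an oracle inequality on general parameter spaces. The lower bound applies to every polynomial-time strategy. It assumes that random constraint satisfaction problems with pairwise uniform predicates are hard to refute. Thus a small regret $\varepsilon$ per task requires about $2m\log(M/m)/\varepsilon^2$ tasks in polynomial time, although $m\log(M/m)/\varepsilon$ tasks contain enough information. A quadratic gap remains when a prior is estimated from i.i.d.\ tasks.
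\end{abstract}

\section{Introduction}

A Bayesian learner with a good prior needs few observations to solve a task. When many related tasks are solved one after the other, it is natural to improve the prior along the way. Meunier and Alquier~\cite{MA} studied this problem for exponentially weighted aggregation (EWA), without any stochastic assumption on the tasks. For $M$ predictors and $T$ tasks, the price of learning the prior in their bound is of order $M\sqrt{T}$. They concluded by asking for a general and efficient method to learn priors.

Without the efficiency requirement, the answer is classical: put a prior on the priors. To compete with all the priors that have $m$ atoms, this costs about
\[
 \alpha=\frac{m\log(M/m)}{T}
\]
per task. However, the method sums over $\binom{M}{m}$ supports. The question is how much of this performance is left when the running time is polynomial.

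In this paper we answer this question, including the constants. Let $\varphi(\alpha)$ be the nonnegative solution $r$ of
\begin{equation}
\label{eq:law}
 r-1+e^{-r}=\alpha .
\end{equation}
We give a meta-strategy, nearly as cheap as EWA itself, whose regret per task is asymptotically at most $\varphi(\alpha)$. Our main result, Theorem~\ref{thm:main}, states that no polynomial-time strategy does better, for any fixed $\alpha>0$. It covers strategies that use neither EWA nor a prior. It is conditional on a hypothesis from average-case complexity, Assumption~\ref{asm:csp} below.

For small $\alpha$ we have $\varphi(\alpha)\sim\sqrt{2\alpha}$, so efficiency turns a rate in $1/T$ into a rate in $1/\sqrt{T}$. For large $\alpha$ we have $\varphi(\alpha)-\alpha\to1$, so efficiency costs one nat per task. The same function appears in both bounds because both are governed by one event: a predictor fits more tasks than expected, by chance. The left-hand side of~\eqref{eq:law} is the Poisson large deviation rate of this event.

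\subsection{Related works}

Regret bounds for lifelong learning were obtained in~\cite{AMP} by running EWA at the meta level. Efficient meta-strategies that minimize a within-task regret bound were developed in~\cite{KBT,MA}, and in~\cite{BKST} for the prior of a continuous exponential forecaster. For i.i.d.\ tasks, Riou, Alquier and Ch\'erief-Abdellatif~\cite{RAC} showed that a Gibbs posterior on priors learns the prior at the fast rate $1/T$. Theorem~\ref{thm:iid} gives a computational obstacle to such rates.

Learning a prior on a finite set is a portfolio problem~\cite{CO}. Against all portfolios, the regret of Cover's method is of order $M\log T$, which is too large when $T<M$. The closest upper bound to ours is due to Orseau, Lattimore and Legg~\cite{OLL}. Their Soft-Bayes algorithm, which is also Newton's predictive recursion~\cite{Newton}, has regret at most $2\sqrt{Tm\log M}+m\log(M/m)+\log M$ when its rate is tuned to $m$. In their statement $m$ counts the experts that are best at least once, but their proof also applies to comparators with $m$ atoms. So the order $\sqrt{Tm\log M}$ is not new. Our update combines theirs with the use of several learning rates, as in~\cite{GSE,KvE}. The idea of accounting separately for each member of a small pool of experts comes from~\cite{BW,KAW}; see~\cite{RH} for the gap between efficient and inefficient algorithms in that line of work. What is new in our upper bound is the exact function $\varphi$, and an oracle inequality in which each component of the prior pays its own price.

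We are not aware of an earlier computational lower bound for this problem. For the offline minimum entropy set cover problem, an additive error of one nat is optimal unless ${\rm P}={\rm NP}$~\cite{CFJ}. This does not constrain a learner, who never has to produce a cover. Conditional gaps are known in sparse linear regression~\cite{ZWJ,BDT} and for tracking a small set of points in online convex optimization~\cite{ABH}. We follow Daniely, Linial and Shalev-Shwartz~\cite{DLS} in turning a learner into a refutation algorithm. Our hypothesis is a form of the one proposed by Barak, Kindler and Steurer~\cite{BKS} to generalize Feige's~\cite{Feige}.

\subsection{Organization of the paper}

Section~\ref{section:notations} describes the setting. Section~\ref{section:meta} contains the meta-strategy and its oracle inequality. Section~\ref{section:finite} treats finite sets of predictors and states the lower bounds. Section~\ref{section:continuous} applies the oracle inequality to a continuous set. All the proofs are gathered in Section~\ref{section:proofs}.

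\section{Notations and preliminaries}
\label{section:notations}

We write $[N]=\{1,\dots,N\}$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. The Kullback--Leibler divergence is denoted by $\cK$, and by ${\rm kl}(a,b)$ for Bernoulli distributions. We will use the variational formula
\begin{equation}
\label{eq:gibbs}
 \log\int e^{f}{\rm d}\nu=\max_{\rho}\bigl\{\E_{\rho}f-\cK(\rho,\nu)\bigr\},
\end{equation}
where $f$ is bounded and measurable, $\nu$ is a nonzero finite measure, and $\rho$ ranges over probability distributions.

The setting is that of~\cite{MA}. There are $T\geq3$ tasks of $n$ rounds each. In round $i$ of task $t$, the learner picks $\theta_{t,i}$ in a convex set $\Theta\subset\mathbb{R}^d$, then sees the function $\ell_{t,i}$ and pays $\ell_{t,i}(\theta_{t,i})$. A bounded measurable set of predictors $\Theta_0\subset\Theta$ is given, and we put $L_t=\sum_{i=1}^n\ell_{t,i}$.

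\begin{asm}
\label{asm:loss}
Each $\ell_{t,i}$ is measurable and bounded on $\Theta_0$, and $\exp(-\ell_{t,i})$ is concave on $\Theta$.
\end{asm}

The bound on the losses never appears in our results. If $\exp(-\ell_{t,i}/C)$ is concave for another constant $C$, it suffices to divide the losses by $C$.

With prior $\pi$, EWA plays the mean of the distribution proportional to $\exp(-\sum_{j<i}\ell_{t,j}(\theta))\pi({\rm d}\theta)$. By Jensen's inequality and telescoping, its loss on task $t$ is at most the meta-loss
\begin{equation}
\label{eq:metaloss}
 \cL_t(\pi)=-\log\int e^{-L_t(\theta)}\pi({\rm d}\theta).
\end{equation}
For the logarithmic loss, EWA is Bayesian prediction and its loss equals $\cL_t(\pi)$. We will bound $\sum_t\cL_t(\pi_t)$, where $\pi_t$ is the prior used for task $t$. This bounds the total loss of the learner.

Finally, let $\psi(r)=r-1+e^{-r}$ for $r\geq0$, so that $\varphi=\psi^{-1}$. As $\psi$ is convex and increasing, $\varphi$ is concave and increasing, with $\varphi(0)=0$. The inequalities $(r-1)\vee\frac{r^2}{2+r}\leq\psi(r)\leq r\wedge\frac{r^2}{2}$ give
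\begin{equation}
\label{eq:phi}
 x\vee\sqrt{2x}\leq\varphi(x)\leq x+\bigl(1\wedge\sqrt{2x}\bigr).
\end{equation}

\section{Meta-learning algorithm}
\label{section:meta}

\subsection{The meta-strategy}

Fix an initial prior $\mu$ on $\Theta_0$, and put
\[
 \beta=e^{1/\log T},\quad J=1+\lceil\log^2T\rceil,\quad
 \Lambda=\{1,\beta^{-1},\dots,\beta^{1-J}\},\quad c_T=1+\log(J+1).
\]
Note that $\min\Lambda\leq1/T$, that $\beta\to1$, and that $c_T=O(\log\log T)$.

The \emph{multi-rate meta-strategy} (MRMS) keeps a weight $W_t(\theta,a)$ for each $\theta\in\Theta_0$ and each rate $a\in\Lambda$, starting from $W_1=1$. On task $t$, it runs EWA with the prior
\begin{equation}
\label{eq:prior}
 \pi_t({\rm d}\theta)\propto\sum_{a\in\Lambda}\frac{a}{1+a}W_t(\theta,a)\,\mu({\rm d}\theta).
\end{equation}
At the end of the task, it sets
\begin{equation}
\label{eq:update}
 W_{t+1}(\theta,a)=W_t(\theta,a)\,\frac{1+az_t(\theta)}{1+a},
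 \qquad z_t(\theta)=e^{\cL_t(\pi_t)-L_t(\theta)}.
\end{equation}
Here $z_t$ is the density of the final posterior with respect to $\pi_t$. With a single rate, $\pi_{t+1}$ would be a fixed convex combination of $\pi_t$ and this posterior, as in~\cite{Newton,OLL}.

When $\Theta_0$ has $M$ elements, MRMS adds $O(M\log^2T)$ arithmetic operations per task to the cost of EWA. It stores no past observation. Section~\ref{section:proofs} explains why finite precision is enough.

\subsection{Regret analysis}

The comparator in the next theorem consists of $m$ distributions $\rho_j$, which one can think of as clusters, and of a soft assignment of each task to the clusters. All of these may be chosen in hindsight.

\begin{thm}
\label{thm:oracle}
Let $\rho_1,\dots,\rho_m$ be distributions on $\Theta_0$, and let $\gamma_1,\dots,\gamma_T$ be distributions on $[m]$. Put $\tau_j=\sum_t\gamma_{t,j}$ and $\bar\gamma=(\tau_j/T)_{j\in[m]}$. Under Assumption~\ref{asm:loss}, MRMS satisfies
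\begin{multline}
\label{eq:oracle}
 \sum_{t=1}^T\cL_t(\pi_t)\leq
 \sum_{t=1}^T\Biggl\{\sum_{j=1}^m\gamma_{t,j}\E_{\rho_j}L_t+\cK(\gamma_t,\bar\gamma)\Biggr\}
 \\
 +\beta\sum_{j:\,\tau_j>0}\tau_j\,\varphi\!\left(\frac{\cK(\rho_j,\mu)+c_T}{\tau_j}\right).
\end{multline}
If moreover the $\rho_j$ are carried by disjoint sets, then for any distribution $u$ on $[m]$,
\begin{multline}
\label{eq:oracle2}
 \sum_{t=1}^T\cL_t(\pi_t)\leq-\sum_{t=1}^T\log\sum_{j=1}^mu_je^{-\E_{\rho_j}L_t}
 \\
 +\beta T\varphi\!\left(\frac1T\sum_{j=1}^m\bigl[\cK(\rho_j,\mu)-\log m+c_T\bigr]\right).
\end{multline}
\end{thm}

Write $K_j=\cK(\rho_j,\mu)+c_T$. In isolation, the bound for EWA charges $\cK(\rho_j,\mu)$ for each of the $\tau_j$ tasks in cluster $j$. In~\eqref{eq:oracle}, each task pays only for the identity of its cluster. By~\eqref{eq:phi}, learning cluster $j$ costs at most $\beta(K_j+\sqrt{2\tau_jK_j})$ in total.

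\section{Example: learning a prior on a finite set}
\label{section:finite}

In this section, $\Theta_0$ is a list of $M$ predictors, possibly with repetitions, and $\mu$ is uniform. Let $\Pi_m$ be the set of priors with at most $m$ atoms.

\subsection{Explicit meta-regret bounds}

\begin{thm}
\label{thm:finite}
Under Assumption~\ref{asm:loss}, MRMS satisfies, simultaneously for all $m\in[M]$,
\begin{equation}
\label{eq:finite}
 \sum_{t=1}^T\cL_t(\pi_t)\leq\min_{\pi\in\Pi_m}\sum_{t=1}^T\cL_t(\pi)
 +\beta T\varphi\!\left(\frac{m[\log(M/m)+c_T]}{T}\right).
\end{equation}
\end{thm}

Let $m^*$ be the number of distinct minimizers of $L_1,\dots,L_T$. The regret with respect to these minimizers is bounded in~\cite{MA} by $T\log(2m^*)+2M\sqrt{T}$. This improves on the bound $T\log M$ of learning in isolation only after about $(M/\log M)^2$ tasks. Theorem~\ref{thm:finite} gives $T\log m^*$ plus the last term of~\eqref{eq:finite}, which depends on $M$ only through a logarithm. It also applies when $m^*$ is large but a few predictors are nearly optimal for all the tasks.

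For comparison, here is what unlimited computation achieves. The result is a direct consequence of~\cite{CO}.

\begin{prop}
\label{prop:exhaustive}
For each $m\in[M]$, there is a meta-strategy such that
\[
 \sum_{t=1}^T\cL_t(\pi_t)\leq\min_{\pi\in\Pi_m}\sum_{t=1}^T\cL_t(\pi)+\log\binom{M}{m}+\log\binom{T+m-1}{m-1}.
\]
\end{prop}

\subsection{Optimality in polynomial time}

Our lower bounds use only the simplest tasks, which we call \emph{density tasks}. Here $\Theta$ is the set of all distributions on a finite set $\Omega$, and $\Theta_0$ is a table of $M$ positive distributions with rational entries. Task $t$ has one round, with loss $L_t(\theta)=-\log\theta(\omega_t)$ for some $\omega_t\in\Omega$. One can add rounds with zero loss to reach any $n$.

A \emph{strategy} receives the table, $m$ and $T$. Before task $t$, it outputs any distribution $\hat\theta_t$ on $\Omega$, possibly at random. It is \emph{polynomial-time} if its running time is polynomial in $T$ and in the size of the table. In particular, it has time to inspect all the predictors.

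A \emph{regime with load $\alpha\in(0,\infty)$} is a pair of integer sequences $M=M(m)$ and $T=T(m)$, computable in time polynomial in $m$, such that, as $m\to\infty$,
\begin{equation}
\label{eq:regime}
 \frac{\log M}{\log m}\to A\in(1,\infty),\qquad\frac{m\log(M/m)}{T}\to\alpha.
\end{equation}
The worst-case regret per task of a strategy $\mathcal{A}$ is
\[
 \mathcal{R}_m(\mathcal{A})=\sup_{\Omega,\,\Theta_0,\,\omega_1,\dots,\omega_T}\frac1T
 \left\{\E\sum_{t=1}^TL_t(\hat\theta_t)-\min_{\pi\in\Pi_m}\sum_{t=1}^T\cL_t(\pi)\right\}.
\]

We now state the hypothesis. Call a predicate $P\subset\Z_q^{k}$ \emph{pairwise uniform} if it carries a probability distribution under which every pair of coordinates is uniform on $\Z_q^2$. A \emph{literal} is a pair $(v,b)\in[N]\times\Z_q$. A \emph{constraint} is a list of literals $(v_1,b_1),\dots,(v_k,b_k)$ with distinct $v_i$. It is satisfied by $\sigma\in\Z_q^N$ if $(\sigma_{v_i}-b_i)_{i\in[k]}\in P$. An \emph{instance} with $N$ variables is a list of $N$ constraints, and its \emph{value} is the largest fraction of them that one $\sigma$ satisfies. In a \emph{random instance}, the constraints are independent and uniform.

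A randomized algorithm \emph{$\delta$-refutes} $P$ if, for all large $N$, it answers ``random''
\begin{itemize}
\item with probability at least $3/4$ on a random instance, and
\item with probability at most $1/4$ on each instance of value at least $1-\delta$.
\end{itemize}

\begin{asm}[for an integer $q\geq2$]
\label{asm:csp}
For every pairwise uniform predicate $P$ over $\Z_q$ and every $\delta>0$, no randomized polynomial-time algorithm $\delta$-refutes $P$.
\end{asm}

For $q=2$, this is the pairwise uniform case of the hypothesis of~\cite{BKS}, stated for randomized algorithms. For every $q$, Kothari, Mori, O'Donnell and Witmer~\cite{KMOW} proved that the sum-of-squares method needs degree $\Omega(N)$ to refute such random instances. The alphabet and the arity are constant, and the number of constraints is linear. The easy instances recently found in~\cite{BLRS} are built on structured expanders and do not contradict the assumption.

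Define $\psi_1(r)=r$ and, for $q\geq2$,
\begin{equation}
\label{eq:psiq}
 \psi_q(r)=r+(q-1)\log\frac{q-1}{q-e^{-r}}.
\end{equation}
In both cases $\psi_q(r)=q\,{\rm kl}(1/q,e^{-r}/q)$, an increasing bijection of $[0,\infty)$.

\begin{thm}
\label{thm:main}
Fix a regime with load $\alpha$, and write $\mathcal{R}(\mathcal{A})=\limsup_{m\to\infty}\mathcal{R}_m(\mathcal{A})$.
\begin{enumerate}
\item[(i)] The minimum of $\mathcal{R}(\mathcal{A})$ over all strategies is $\alpha$.
\item[(ii)] If Assumption~\ref{asm:csp} holds for $q$, every polynomial-time strategy satisfies $\mathcal{R}(\mathcal{A})\geq\psi_q^{-1}(\alpha)$. For $q=2$, this is at least $\sqrt{\alpha}$.
\item[(iii)] If Assumption~\ref{asm:csp} holds for arbitrarily large $q$, then
\[
 \min_{\mathcal{A}\ \text{\rm polynomial-time}}\mathcal{R}(\mathcal{A})=\varphi(\alpha),
\]
and the minimum is attained by MRMS.
\end{enumerate}
\end{thm}

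Let us read this in terms of the number of tasks. For a fixed $\varepsilon>0$, a regret of $\varepsilon$ per task is reached after asymptotically
\[
 \frac{m\log(M/m)}{\varepsilon}\quad\text{tasks in general, and}\quad
 \frac{m\log(M/m)}{\varepsilon-1+e^{-\varepsilon}}\quad\text{in polynomial time.}
\]
The ratio is close to $2/\varepsilon$ when $\varepsilon$ is small. The Boolean case of the assumption already gives a ratio of at least $1/\varepsilon$. Larger alphabets are needed only for the exact value.

The proof gives two further facts. First, the lower bounds still hold if $\cL_t(\pi)$ is replaced by the larger quantity $\min_\theta\{L_t(\theta)+\log(1/\pi(\theta))\}$, the regret bound used in~\cite{MA}. Second, the reduction has $N$ of order $m\log M$. So if the assumption extends to algorithms running in time $2^{o(N)}$, as~\cite{KMOW} suggests, then even time $M^{o(m)}$ does not allow one to improve on MRMS.

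\subsection{Special case: i.i.d.\ tasks}

One may suspect that the gap is due to adversarial tasks. Suppose then that $\omega_1,\dots,\omega_T$ are drawn independently from an unknown distribution $Q$ on $\Omega$. An \emph{estimator} $\mathcal{A}$ receives the table and the whole sample. It outputs a prior $\hat\pi$ on $\Theta_0$, with any number of atoms. Let $\cL_Q(\pi)$ be the expected meta-loss on a new task, and put
\[
 \mathcal{E}(\mathcal{A})=\limsup_{m\to\infty}\ \sup_{\Omega,\,\Theta_0,\,Q}
 \left\{\E\,\cL_Q(\hat\pi)-\min_{\pi\in\Pi_m}\cL_Q(\pi)\right\}.
\]

\begin{thm}
\label{thm:iid}
Fix a regime with load $\alpha\leq1$. Some estimator has $\mathcal{E}(\mathcal{A})\leq\alpha$, and the average of the priors of MRMS has $\mathcal{E}(\mathcal{A})\leq\varphi(\alpha)\leq3\sqrt{\alpha}$. If Assumption~\ref{asm:csp} holds for $q=2$, every polynomial-time estimator has
\[
 \mathcal{E}(\mathcal{A})\geq c\sqrt{\alpha},
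\]
where $c>0$ depends only on the exponent $A$ in~\eqref{eq:regime}.
\end{thm}

\section{Second example: learning a prior on a continuous set}
\label{section:continuous}

Theorem~\ref{thm:oracle} requires neither a parametric family of priors nor the convexity of a divergence in its parameters, which was the difficulty raised in~\cite{MA} for continuous sets. As an illustration, take $\Theta_0=[0,1]^d$ and $\mu$ uniform. For an integer $s\geq1$, partition $\Theta_0$ into $s^d$ cubes of side $1/s$. Let $m_s(\pi)$ be the number of cubes to which $\pi$ gives positive mass.

\begin{thm}
\label{thm:continuous}
Under Assumption~\ref{asm:loss}, suppose that each $\ell_{t,i}$ is $\Gamma$-Lipschitz on $\Theta_0$ for the supremum norm. Then, for every prior $\pi$, MRMS satisfies
\[
 \frac1T\sum_{t=1}^T\bigl[\cL_t(\pi_t)-\cL_t(\pi)\bigr]\leq
 \inf_{s\geq1}\left\{\frac{n\Gamma}{s}+\beta\varphi\!\left(\frac{m_s(\pi)[d\log s+c_T]}{T}\right)\right\}.
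\]
\end{thm}

The right-hand side tends to zero uniformly over all priors. If $m_s(\pi)=O(s^{d_0})$, it is of order $T^{-1/(d_0+2)}$ up to logarithmic factors. If $\pi$ has $m$ atoms, it is of order $\sqrt{md\log(T)/T}$ for large $T$. The strategy does not need to know $\Gamma$, $d_0$ or $m$. We do not claim that these rates are optimal. Also, MRMS now has to compute integrals over $\Theta_0$, and their cost may be exponential in $d$.

\section{Proofs}
\label{section:proofs}

We begin with the upper bounds.

\medskip
\noindent{\it Proof of Theorem~\ref{thm:oracle}:} by~\eqref{eq:prior} and~\eqref{eq:update}, the difference $\sum_a\int(W_{t+1}-W_t)\,{\rm d}\mu$ is proportional to $\int(z_t-1)\,{\rm d}\pi_t=0$. So the function $V=1+\sum_aW_{T+1}(\cdot,a)$ satisfies
\begin{equation}
\label{eq:mass}
 V\geq1,\qquad\int V\,{\rm d}\mu=J+1.
\end{equation}
Put $w_j=1+\E_{\rho_j}\log V$ and $z_{t,j}=\exp(\cL_t(\pi_t)-\E_{\rho_j}L_t)$. The map $y\mapsto\log(1+ae^y)$ is convex. Hence, for each $a\in\Lambda$,
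\[
 \sum_{t=1}^T\log(1+az_{t,j})\leq\E_{\rho_j}\log W_{T+1}(\cdot,a)+T\log(1+a)\leq w_j-1+Ta.
\]

We extend this to any rate $b\in[0,1]$. Write $b\vee\min\Lambda=\lambda a$, with $a\in\Lambda$ and $\lambda\in[1,\beta]$. Then $1+bz\leq(1+az)^\lambda$ for $z\geq0$, and $\lambda a\leq b+1/T$. As $w_j\geq1$, we get
\begin{equation}
\label{eq:allrates}
 \sum_{t=1}^T\log(1+bz_{t,j})\leq\beta w_j+Tb.
\end{equation}

Fix $j$ with $\tau_j>0$. In the following sums we omit the tasks with $\gamma_{t,j}=0$. Define
\[
 r_{t,j}=\log\frac{\bar\gamma_jz_{t,j}}{\gamma_{t,j}},\qquad r_j=\frac1{\tau_j}\sum_t\gamma_{t,j}r_{t,j}.
\]
Apply~\eqref{eq:allrates} with $b=x\bar\gamma_j$, where $x\in[0,1]$. Using $\log(1+\gamma y)\geq\gamma\log(1+y)$ for $\gamma\in[0,1]$, and then Jensen's inequality, we obtain
\begin{align*}
 \beta w_j+x\tau_j&\geq\sum_t\log(1+x\gamma_{t,j}e^{r_{t,j}})
 \\
 &\geq\sum_t\gamma_{t,j}\log(1+xe^{r_{t,j}})\geq\tau_j\log(1+xe^{r_j}).
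\end{align*}
If $r_j\geq0$, the choice $x=1-e^{-r_j}$ gives $\psi(r_j)\leq\beta w_j/\tau_j$. By concavity, $\varphi(\beta y)\leq\beta\varphi(y)$. So $r_j\leq\beta\varphi(w_j/\tau_j)$, and this is also true if $r_j<0$. Summing over $j$,
\begin{multline}
\label{eq:key}
 \sum_{t=1}^T\Biggl\{\cL_t(\pi_t)-\sum_j\gamma_{t,j}\E_{\rho_j}L_t-\cK(\gamma_t,\bar\gamma)\Biggr\}
 \\
 =\sum_{j:\,\tau_j>0}\tau_jr_j\leq\beta\sum_{j:\,\tau_j>0}\tau_j\varphi(w_j/\tau_j).
\end{multline}
By~\eqref{eq:gibbs} and~\eqref{eq:mass}, $w_j\leq\cK(\rho_j,\mu)+c_T$. This proves~\eqref{eq:oracle}.

Now let the $\rho_j$ be carried by disjoint sets $S_j$. We may assume that all the $\cK(\rho_j,\mu)$ are finite. Applying~\eqref{eq:gibbs} to the restriction of $\mu$ to $S_j$ gives $w_j\leq1+\cK(\rho_j,\mu)+\log\int_{S_j}V{\rm d}\mu$. By~\eqref{eq:mass} and the concavity of the logarithm,
\[
 \sum_{j=1}^mw_j\leq\sum_{j=1}^m\bigl[\cK(\rho_j,\mu)-\log m+c_T\bigr].
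\]
As $\varphi$ is concave and increasing, the right-hand side of~\eqref{eq:key} is at most $\beta T\varphi(\sum_jw_j/T)$. Finally,
\[
 \sum_t\cK(\gamma_t,\bar\gamma)=\sum_t\cK(\gamma_t,u)-T\cK(\bar\gamma,u)\leq\sum_t\cK(\gamma_t,u)
\]
for $\gamma_{t,j}\propto u_j\exp(-\E_{\rho_j}L_t)$. This choice attains the maximum in~\eqref{eq:gibbs}, and gives~\eqref{eq:oracle2}. $\square$

\medskip
The proof tolerates rounding. Suppose that the prior actually used is at least $1-1/T$ times~\eqref{eq:prior}, and that each update is rounded down with relative error at most $1/T$. Then the total weight grows by a factor of at most $(1-1/T)^{-T}\leq4$, and rounding costs each weight a factor of at most $4$. So $c_T$ increases by at most $\log16$. One can also round $\beta$ up to a rational number. Thus MRMS can be run in polynomial time on density tasks, with the same asymptotic guarantee.

\medskip
\noindent{\it Proof of Theorem~\ref{thm:finite}:} write $\pi\in\Pi_m$ as a mixture of $m$ distinct Dirac masses, allowing zero weights. Apply~\eqref{eq:oracle2} to these masses, for which $\cK(\rho_j,\mu)=\log M$. $\square$

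\medskip
\noindent{\it Proof of Theorem~\ref{thm:continuous}:} let $\rho_j$ be uniform on the $j$-th cube charged by $\pi$, and let $u_j$ be the mass of this cube. Then $\cK(\rho_j,\mu)=d\log s$, and $\E_{\rho_j}L_t\leq L_t(\theta)+n\Gamma/s$ for each $\theta$ in the cube. So $-\log\sum_ju_j\exp(-\E_{\rho_j}L_t)\leq\cL_t(\pi)+n\Gamma/s$, and we apply~\eqref{eq:oracle2}. $\square$

\medskip
\noindent{\it Proof of Proposition~\ref{prop:exhaustive}:} draw a prior $\pi$ by choosing $m$ atoms uniformly, and then their weights uniformly on the simplex. Let $\pi_t$ be the mean of $\pi$ after reweighting by $\exp(-\sum_{s<t}\cL_s(\pi))$. As $e^{-\cL_t(\pi)}$ is linear in $\pi$, telescoping gives
\[
 \sum_t\cL_t(\pi_t)=-\log\E\prod_te^{-\cL_t(\pi)}.
\]
Cover and Ordentlich~\cite{CO} proved that, for any $y_1,\dots,y_T\in\mathbb{R}_+^m$, the maximum of $\prod_t\langle u,y_t\rangle$ over the simplex is at most $\binom{T+m-1}{m-1}$ times its uniform average. Apply this to the best support, which has probability $1/\binom{M}{m}$. $\square$

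\medskip
We turn to the lower bounds. We will build tasks in which each predictor fits a random subset of the tasks. Among many predictors, some fit $e^r$ times more tasks than expected. If $m$ of these lucky predictors fit nearly disjoint sets, their mixture gains $r$ per task over pure noise. We arrange for this to happen when a given instance is nearly satisfiable, and for the tasks to be essentially pure noise when it is random.

The first step provides the predicate. For a matrix $X\in\{0,1\}^{K\times k}$, put
\[
 P_X=\bigl\{y\in\Z_q^k:\ \text{for some }h\in[K],\ X_{h,i}=1\text{ whenever }y_i=0\bigr\}.
\]
Say that $X$ is \emph{good} if $P_X$ is pairwise uniform. The second half of the next proof is a weak form of a theorem of Austrin and H\aa stad~\cite{AH}.

\begin{lemma}
\label{lemma:good}
Fix $q\geq1$, $p\in(0,1/q)$ and $\chi>{\rm kl}(1/q,p)$, and let $K=\lceil e^{\chi k}\rceil$. If the entries of $X$ are independent Bernoulli$(p)$ variables, the probability that $X$ is good tends to $1$ as $k\to\infty$.
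\end{lemma}

\noindent{\it Proof:} let $w=k\wedge\lceil k/q+k^{2/3}\rceil$ and $R=k^5$. A row has exactly $w$ ones with probability at least $(k+1)^{-1}\exp(-k\,{\rm kl}(w/k,p))$. The number of such rows is thus binomial, with a mean that is exponentially large in $k$. With probability tending to $1$, it is at least $R$. Conditionally on this event, the supports of the first $R$ such rows are independent uniform subsets of $[k]$ of size $w$.

These subsets can be generated as follows. Draw $y_1,\dots,y_R$ independently and uniformly in $\Z_q^k$. If $y_l$ has at most $w$ zeros, extend its set of zeros uniformly to a set of size $w$. Otherwise, draw a uniform set of size $w$. By symmetry, the result is uniform. By Hoeffding's inequality, the first case occurs for all $l$ with probability at least $1-R\exp(-2k^{1/3})$, and then $y_1,\dots,y_R\in P_X$. For $q=1$, this ends the proof.

For $q\geq2$, consider the space spanned by the centered real functions of two coordinates of a uniform $y\in\Z_q^k$. Its dimension is $D\leq q^2k^2$. Let $F(y)\in\mathbb{R}^D$ list an orthonormal basis. The space is invariant under translations, so $\|F(y)\|^2$ is constant, and hence equal to $D$. Put $\bar F=R^{-1}\sum_lF(y_l)$ and $\Sigma=R^{-1}\sum_lF(y_l)F(y_l)^\top$. Then
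\[
 \E\|\bar F\|^2=D/R,\qquad\E\|\Sigma-I\|_{\rm F}^2\leq D^2/R.
\]
With probability at least $1-8D^2/R\to1$, we have both $\|\bar F\|<1/(2\sqrt{D})$ and $\|\Sigma-I\|_{\rm F}\leq1/2$. The weights $\nu_l=1-F(y_l)^\top\Sigma^{-1}\bar F$ are then positive, and $\sum_l\nu_lF(y_l)=0$. After normalization, they define a distribution on $\{y_1,\dots,y_R\}$ under which all pairs of coordinates are uniform. $\square$

\medskip
The next proposition contains the reduction.

\begin{prop}
\label{prop:reduction}
Fix $q\geq1$, a regime with load $\alpha$, $\varepsilon>0$, and $r>0$ such that $\psi_q(r)<\alpha$ and $p=e^{-r}/q$ is rational. There are a pairwise uniform predicate $P$ over $\Z_q$, a number $\delta>0$, and a randomized polynomial-time procedure with the following properties for all large $N$.

From $N$ alone, it computes an integer $m$ with $T=T(m)$ of order $N$, a finite set $\Omega$, a distribution $p_0$ on $\Omega$ with $\min p_0\geq N^{-O(1)}$, and a table $\Theta_0$ of $M=M(m)$ positive distributions. From an instance with $N$ variables, it computes a sequence $\omega\in\Omega^T$, and it may raise a flag. Write $x_\theta=\theta/p_0$.
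\begin{enumerate}
\item[(a)] On a random instance, the flag is raised with probability at most $1/10$, and the law of $\omega$ is at most $e^{\varepsilon T}p_0^{\otimes T}$.
\item[(b)] On an instance of value at least $1-\delta$, with probability at least $9/10$, either the flag is raised or some $\pi\in\Pi_m$ satisfies
\begin{equation}
\label{eq:gain}
 \sum_{t=1}^T\log\max_{\theta\in\Theta_0}\pi(\theta)x_\theta(\omega_t)\geq(r-\varepsilon)T.
\end{equation}
\item[(c)] Let $B=2m/p$. For each $\theta\in\Theta_0$, we have $x_\theta\leq B$. On any fixed instance, $\sum_tx_\theta(\omega_t)$ has mean $T$ and is a sum of independent variables with values in $[0,B]$.
\end{enumerate}
\end{prop}

\noindent{\it Proof:} we describe the construction in three steps, and then check its properties.

\smallskip
\emph{The predicate.} Choose $\chi$ with ${\rm kl}(1/q,p)=\psi_q(r)/q<\chi<\alpha/q$. Choose rational numbers $\xi,\delta\in(0,1)$ such that
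\begin{equation}
\label{eq:constants}
 2\log(1-\xi)\geq-\varepsilon/2,\qquad(2q+2)\delta\bigl[r+\log(1/\xi)\bigr]\leq\varepsilon/2.
\end{equation}
Let $k$ be a multiple of $q$, and $K=\lceil e^{\chi k}\rceil$. We take $k$ so large that the matrix of Lemma~\ref{lemma:good} is good with probability at least $1-\delta/10$, and that
\begin{equation}
\label{eq:k}
 \log K<\frac{k\alpha}{q},\qquad q\sqrt{\frac qk}\leq\frac{\delta}{10},\qquad\frac qk\log(e\sqrt{k})\leq\frac{\varepsilon}{2}.
\end{equation}
Let $P$ be the Cartesian product with one factor for each $X\in\{0,1\}^{K\times k}$. The factor is $P_X$ if $X$ is good, and $\Z_q^k$ otherwise. A product of pairwise uniform predicates is pairwise uniform. The arity of $P$ does not depend on $N$.

\smallskip
\emph{The predictors.} Put $T_0=Nk/q$, and let $m$ be the least integer with $T(m)\geq T_0$. By~\eqref{eq:regime}, $T(m)/T(m-1)\to1$, so $T\sim T_0$. Split $[N]$ into $m-1$ groups whose sizes differ by at most one. Each group $G$ satisfies
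\[
 |G|\sim\frac Nm\sim\frac{q}{k\alpha}\log\frac Mm.
\]
By~\eqref{eq:k}, for large $N$ we have $K^{|G|}\leq M/m$ and $|G|\geq N/(2m)$.

Let $\Omega=([N]\times\{0,1\}^K)^q$, with elements $((j_1,c_1),\dots,(j_q,c_q))$. Under $p_0$, the indices $j_l$ are uniform, the entries of the vectors $c_l$ are Bernoulli$(p)$, and all of them are independent. For a group $G$ and a map $h:G\to[K]$, define on $\Omega$ the function
\begin{equation}
\label{eq:predictor}
 x_{G,h}=\xi+(1-\xi)\frac{N}{qp|G|}\sum_{l:\,j_l\in G}c_l(h(j_l)).
\end{equation}
Its mean under $p_0$ is $1$, so $x_{G,h}\,p_0$ is a positive distribution. There are at most $(m-1)M/m<M$ of these distributions. We complete them with copies of $p_0$ to obtain $\Theta_0$. The table has size polynomial in $N$.

\smallskip
\emph{The tasks.} For each constraint $j\in[N]$, draw an independent matrix $X^j$ as in Lemma~\ref{lemma:good}. Keep only the $k$ literals of constraint $j$ that belong to the factor indexed by $X^j$. Call $(j,i)\in[N]\times[k]$ a \emph{slot}. It carries the $i$-th of these literals and the $i$-th column of $X^j$.

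A \emph{bundle} is a set of $q$ slots. It is \emph{complete} if its literals are $(v,0),\dots,(v,q-1)$ for some variable $v$. Let $n_{v,b}$ be the number of slots with literal $(v,b)$. For each $v$, form $\min_bn_{v,b}$ disjoint complete bundles, uniformly at random. Split the remaining slots uniformly into \emph{leftover} bundles, and raise the flag if there are more than $\delta T_0$ of these.

Order the $T_0$ bundles at random, and order the slots within each bundle at random. Replacing each slot $(j,i)$ by the pair made of $j$ and its column, we obtain $\omega_1,\dots,\omega_{T_0}\in\Omega$. The last $T-T_0$ terms of $\omega$ are drawn independently from $p_0$. Note that the literals do not appear in $\omega$.

\smallskip
\emph{Property (a).} On a random instance, the kept literals are independent of the matrices. Each $n_{v,b}$ is binomial with mean $k/q$. The number of leftover bundles is
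\[
 \sum_v\Bigl(\frac kq-\min_bn_{v,b}\Bigr)\leq\sum_{v,b}\Bigl|n_{v,b}-\frac kq\Bigr|.
\]
Its mean is at most $Nq\sqrt{k/q}=T_0\,q\sqrt{q/k}\leq\delta T_0/10$. Markov's inequality gives the claim on the flag.

The kept literals are distributed as i.i.d.\ uniform literals, conditioned on having distinct variables within each constraint. This event has probability at least $(1-k^2/N)^N\geq e^{-2k^2}$. So, at the cost of a factor $e^{2k^2}$, we may suppose that they are i.i.d.

The rule that orders the slots uses only their literals, and it commutes with permutations of the slots. As the literals are exchangeable, the resulting order of the $Nk$ slots is uniform. It is also independent of the matrices. Thus $(\omega_1,\dots,\omega_{T_0})$ has law $p_0^{\otimes T_0}$, conditioned on each index $j$ appearing exactly $k$ times. By Stirling's bounds, this event has probability
\[
 \frac{(Nk)!}{(k!)^NN^{Nk}}\geq(e\sqrt{k})^{-N}.
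\]
Finally, $e^{2k^2}(e\sqrt{k})^N\leq e^{\varepsilon T}$ for large $N$, by~\eqref{eq:k} and $N\leq qT/k$.

\smallskip
\emph{Property (b).} Let $\sigma$ satisfy at least $(1-\delta)N$ constraints. Call a slot \emph{active} if its literal $(v,b)$ has $\sigma_v=b$. Call $j$ \emph{regular} if constraint $j$ is satisfied and $X^j$ is good. By Markov's inequality, with probability at least $9/10$, at most $2\delta N$ indices are not regular. Suppose that this holds and that the flag is not raised.

For a regular $j$, the definition of $P_{X^j}$ gives a row $h(j)$ of $X^j$ that equals $1$ at all the active slots of $j$. Define $h(j)$ arbitrarily for the other indices. Let $\pi$ give mass $\xi$ to $p_0$ and, for each group $G$, mass $(1-\xi)|G|/N$ to the predictor indexed by $G$ and the restriction of $h$ to $G$. Then $\pi\in\Pi_m$.

A complete bundle contains exactly one active slot. If this slot belongs to a regular index, then~\eqref{eq:predictor} shows that the corresponding task satisfies
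\[
 \max_\theta\pi(\theta)x_\theta(\omega_t)\geq\frac{(1-\xi)^2}{qp}\geq e^{r-\varepsilon/2}.
\]
The number of other tasks is at most $\delta T_0+2\delta Nk+(T-T_0)\leq(2q+2)\delta T$. On each of them the maximum is at least $\xi$, thanks to the atom $p_0$. So~\eqref{eq:gain} follows from~\eqref{eq:constants}.

\smallskip
\emph{Property (c).} The case $\theta=p_0$ is clear. The bound $x_{G,h}\leq B$ follows from $|G|\geq N/(2m)$. Each slot is used exactly once, so, whatever the bundles,
\[
 \sum_{t=1}^{T_0}x_{G,h}(\omega_t)=\xi T_0+(1-\xi)\frac{N}{qp|G|}\sum_{j\in G}\sum_{i=1}^kX^j_{h(j),i}.
\]
This has mean $T_0$ and the required form. The other $T-T_0$ terms are independent, with mean $1$. $\square$

\medskip
\noindent{\it Proof of Theorem~\ref{thm:main}:} in the regime~\eqref{eq:regime}, $T$ is of order $m\log m$. So $\log\binom{M}{m}\sim\alpha T$, while $\log\binom{T+m-1}{m-1}$ and $mc_T$ are $O(m\log\log m)=o(T)$. Proposition~\ref{prop:exhaustive} thus gives a strategy with $\mathcal{R}(\mathcal{A})\leq\alpha$, and Theorem~\ref{thm:finite} gives $\mathcal{R}({\rm MRMS})\leq\varphi(\alpha)$.

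Now let $q\geq1$, and suppose that $\mathcal{R}(\mathcal{A})<\psi_q^{-1}(\alpha)$. Choose $r,\varepsilon>0$ such that $\psi_q(r)<\alpha$ and $\mathcal{R}_m(\mathcal{A})\leq r-4\varepsilon$ for all large $m$. We can take $e^{-r}$ and $r/\varepsilon$ rational, so that the test below reduces to comparing rational numbers. Let $P$ and $\delta$ be given by Proposition~\ref{prop:reduction}.

Given an instance, compute $\omega$. Run $\mathcal{A}$ on $\omega$ independently $N$ times, and compute for each run
\[
 Z=\sum_{t=1}^T\log\frac{\hat\theta_t(\omega_t)}{p_0(\omega_t)}.
\]
Answer ``random'' if and only if the flag is not raised and all the runs have $Z<2\varepsilon T$. We check that this $\delta$-refutes $P$.

If $\omega$ had law $p_0^{\otimes T}$, we would have $\E e^Z=1$, because $\hat\theta_t$ is chosen before $\omega_t$ is seen. One run would then have $Z\geq2\varepsilon T$ with probability at most $e^{-2\varepsilon T}$. By (a), on a random instance the answer is ``random'' with probability at least $9/10-Ne^{-\varepsilon T}\geq3/4$.

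Next, fix a sequence $\omega$ that satisfies~\eqref{eq:gain}. Then
\[
 \min_{\pi\in\Pi_m}\sum_t\cL_t(\pi)\leq-\sum_t\log p_0(\omega_t)-(r-\varepsilon)T,
\]
and the regret bound of $\mathcal{A}$ gives $\E[Z\mid\omega]\geq3\varepsilon T$. On the other hand, $Z\leq T\log(1/\min p_0)=O(T\log N)$. So each run has $Z\geq2\varepsilon T$ with probability at least of order $1/\log N$, and one of the $N$ runs does so with probability $1-o(1)$. By (b), on an instance of value at least $1-\delta$ the answer is ``random'' with probability at most $1/10+o(1)\leq1/4$.

For $q=1$, every instance has value $1$, so the two requirements of refutation are contradictory, whatever the running time. Hence $\mathcal{R}(\mathcal{A})\geq\psi_1^{-1}(\alpha)=\alpha$ for every strategy. This proves (i).

For $q\geq2$ and a polynomial-time $\mathcal{A}$, the test runs in polynomial time and contradicts Assumption~\ref{asm:csp}. Moreover, $\psi_2'(r)=2(1-e^{-r})/(2-e^{-r})\leq2r$, so $\psi_2(r)\leq r^2$. This proves (ii).

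Finally, \eqref{eq:psiq} shows that $\psi_q(r)\to\psi(r)$ as $q\to\infty$. So any $r\in(0,\varphi(\alpha))$ satisfies $\psi_q(r)<\alpha$ for large $q$, and (iii) follows from (ii). $\square$

\medskip
\noindent{\it Proof of Theorem~\ref{thm:iid}:} let $\hat\pi=T^{-1}\sum_t\pi_t$. As $\cL_Q$ is convex and $\pi_t$ depends only on the earlier tasks, $\E\,\cL_Q(\hat\pi)\leq T^{-1}\E\sum_t\cL_t(\pi_t)$. The upper bounds thus follow from Proposition~\ref{prop:exhaustive} and Theorem~\ref{thm:finite}.

For the lower bound, we use the sequence of Proposition~\ref{prop:reduction} as a population, and we show only a small part of it to the estimator. Put
\[
 \kappa=\frac{13A}{A-1},\qquad\lambda=\bigl\lceil64(\kappa+3)^2\bigr\rceil,\qquad T'=\lambda T.
\]
The pair $(M,T')$ is a regime with load $\alpha/\lambda$. Choose $r$ with $e^{-r}$ rational and $\frac12\sqrt{\alpha/\lambda}<r<\sqrt{\alpha/\lambda}$, so that $\psi_2(r)<\alpha/\lambda$. Apply Proposition~\ref{prop:reduction} to this regime, with $q=2$ and $\varepsilon=r/8$. As $p\geq1/6$, we have $B\leq12m$. Hence, for large $N$,
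\begin{equation}
\label{eq:B}
 B\log M\leq\kappa\alpha T.
\end{equation}

Suppose that a polynomial-time estimator has $\mathcal{E}(\mathcal{A})<r/4$. Given $\omega\in\Omega^{T'}$, draw $T$ indices independently and uniformly in $[T']$, and let $U$ be the set of indices drawn. Give the corresponding tasks to the estimator. They are i.i.d.\ from the empirical distribution $Q$ of $\omega$. From its output $\hat\pi$, compute
\[
 y_t=\sum_\theta\hat\pi(\theta)x_\theta(\omega_t),\qquad Z=\sum_{t\in[T']\setminus U}\log y_t.
\]
We have $Z\leq T'\log B$. If $\omega$ had law $p_0^{\otimes T'}$, we would have $\E e^Z=1$, because, given $U$, the tasks outside $U$ would be independent of $\hat\pi$. We will show that, for any fixed instance and outside an event of probability $o(1)$, inequality~\eqref{eq:gain} for $T'$ tasks implies $\E[Z\mid\omega]\geq3\varepsilon T'$. The test of the previous proof, with $N$ independent runs and threshold $2\varepsilon T'$, then $\delta$-refutes $P$.

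Put $\zeta=\sqrt{\alpha}\leq1$. By (c), Chernoff's bound and~\eqref{eq:B}, the event
\begin{equation}
\label{eq:population}
 \max_{\theta\in\Theta_0}\sum_{t=1}^{T'}x_\theta(\omega_t)\leq(1+\zeta)T'
\end{equation}
fails with probability at most $M\exp(-\alpha T'/(3B))\leq1/M$. Fix $\omega$ satisfying~\eqref{eq:gain} and~\eqref{eq:population}. The expectations below are conditional on $\omega$. The guarantee of the estimator gives
\begin{equation}
\label{eq:total}
 \E\sum_{t=1}^{T'}\log y_t\geq\Bigl(r-\varepsilon-\frac r4\Bigr)T'=\frac58rT'.
\end{equation}

It remains to bound the part of this sum that comes from $U$. Each index belongs to $U$ with the same probability $\nu\leq1/\lambda$. The indicators of these events are negatively associated~\cite{DR}. In particular, the expectation of a product of nonnegative increasing functions of distinct indicators is at most the product of the expectations. For each $\theta$, using $x_\theta\leq B$, $e^\zeta-1\leq\zeta(1+\zeta)$ and~\eqref{eq:population}, we get
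\[
 \E\exp\Biggl(\frac\zeta B\sum_{t\in U}x_\theta(\omega_t)\Biggr)
 \leq\prod_{t=1}^{T'}\Bigl[1+\nu(e^\zeta-1)\frac{x_\theta(\omega_t)}{B}\Bigr]
 \leq\exp\Bigl(\frac\zeta B(1+\zeta)^2\nu T'\Bigr).
\]
Summing over $\theta$ and using Jensen's inequality,
\[
 \E\max_\theta\sum_{t\in U}x_\theta(\omega_t)\leq\frac{B\log M}{\zeta}+(1+3\zeta)\nu T'.
\]
Now $\log y_t\leq y_t-1$, the sum $\sum_{t\in U}y_t$ is at most the above maximum, and $\E|U|=\nu T'\leq T$. Together with~\eqref{eq:B}, this gives
\[
 \E\sum_{t\in U}\log y_t\leq(\kappa+3)\sqrt{\alpha}\,T\leq\frac{2(\kappa+3)}{\sqrt{\lambda}}\,rT'\leq\frac14rT'.
\]
Subtracting from~\eqref{eq:total}, we find $\E[Z\mid\omega]\geq\frac38rT'=3\varepsilon T'$, as claimed.

This contradicts Assumption~\ref{asm:csp}. So $\mathcal{E}(\mathcal{A})\geq r/4\geq\sqrt{\alpha}/(8\sqrt{\lambda})$. $\square$

\section{Conclusion}

A simple recursion learns the prior of EWA on general parameter spaces. On finite sets, under Assumption~\ref{asm:csp}, its regret is asymptotically the best that polynomial time allows, and it is strictly larger than the statistical optimum at every load.

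Several questions are left open. Our lower bounds hold for each fixed load $\alpha$, however small. They do not cover loads that decay polynomially in $m$, for which our reduction would need predicates of growing arity. For i.i.d.\ tasks, we obtain the order of the optimal rate but not its constant, and only for estimators that output a prior. Finally, it would be interesting to derive the exact value $\varphi(\alpha)$ from the Boolean case of the assumption alone.

\end{document}
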